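# A Short Convergence Proof for Double-Regularization Proximal Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silva and Eckstein proved that their double-regularization proximal method converges on solvable maximal monotone variational inequalities over a box in $\mathbb{R}^n$. Their proof imports a subsequential convergence theorem, and treats the quadratic weights $\mu>1$ and $\mu=1$ separately, the latter on the nonnegative orthant and under additional hypotheses. We give one short proof for all $\mu\ge 1$, whose only outside ingredient is Carathéodory's theorem on convex hulls. It shows that the iterates converge to a solution, if one exists, provided the coercive term obeys Silva and Eckstein's two-sided derivative bound, the stepsizes stay away from zero, and the error norms are summable. The additional hypotheses for $\mu=1$ are therefore unnecessary, and the log-quadratic method with $\mu=1$ is covered.

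**Keywords:** proximal algorithms, variational inequalities, double regularization

## 1. Introduction

Fix endpoints $-\infty\le a_i<b_i\le+\infty$ for $i=1,\dots,n$, and form the box

$$B\stackrel{\text{def}}{=}\{x\in\mathbb{R}^n \mid a_i\le x_i\le b_i,\ i=1,\dots,n\}.$$

Given a maximal monotone operator $T$ on $\mathbb{R}^n$, we wish to solve

$$0\in T(x)+N_B(x), \tag{1}$$

where $N_B$ is the normal cone map of $B$. Thus $x$ is a solution when $x\in B$ and some $v\in T(x)$ satisfies $\langle v,z-x\rangle\ge0$ for all $z\in B$. Methods that work in the interior of $B$ presuppose the following:

**Assumption 1.1.** Some interior point of $B$ belongs to $\operatorname{dom}T$.

The methods studied here are proximal algorithms whose distance is a *double regularization*

$$\tilde D(x,y)=D(x,y)+\frac{\mu}{2}\|x-y\|^2,\qquad \mu\ge1. \tag{2}$$

The separable term $D$ is coercive, meaning that its gradient becomes infinite at the boundary of $B$, and so keeps the iterates interior.

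Auslender, Teboulle, and Ben-Tiba [2, 3] discovered that distances of this form give convergence for general maximal monotone $T$, first for the log-quadratic kernel and then for a family of rescaled $\varphi$-divergences. Silva and Eckstein [12] replaced the special form of those kernels by a two-sided bound on the derivatives of $D$. Their main result has two parts: convergence for $\mu>1$ [12, Proposition 3.6], and convergence for $\mu=1$ when $B=\mathbb{R}^n_+$ and $D$ satisfies stricter bounds [12, Proposition 3.10]. The second part, needed for their "neural" multiplier method, takes a long case analysis. Both parts rely on a theorem of Silva, Eckstein, and Humes [13, Theorem 2.7] to show that cluster points solve (1).

Related later work uses proximal distances, a framework developed by Auslender and Teboulle [1] around three-point inequalities. Burachik and Dutta [5] cover double regularizations in a method with a relative error criterion, and Papa Quiroz et al. [9] treat pseudomonotone and quasimonotone operators. We know of no work that shortens the $\mu=1$ analysis of [12] or removes its extra hypotheses.

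This paper proves both parts by one elementary argument. The usual estimates contain a term $\frac{\mu-1}{2}\|x^k-x^{k-1}\|^2$, which forces the steps to shrink but vanishes when $\mu=1$. We keep instead the exact slack in the three-point inequality. This slack is an *affine* function of the test point, nonnegative on $B$, and its value at $x^k$ is at least the squared step length. By evaluating it at an average of iterates and applying Carathéodory's theorem, we find arbitrarily short steps, which is all that convergence requires.

That use of the slack is the new ingredient, and the others are familiar. Stepsize-weighted averages come from ergodic convergence theory [4, 8], and inequality (9) below is part of the transportation formula of [6]. The error estimate in Lemma 3.2 is the one Rockafellar [11] obtained for the classical proximal method. Lemma 3.4 combines two standard devices from the literature on interior proximal methods: passing to the limit in a three-point inequality, and bounding the values of $T$ by means of an interior point. We prove all of these where they are used.

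Section 2 states the method and rewrites the derivative bound in a convenient form. Section 3 proves convergence and compares the argument with the original one. Section 4 discusses two multiplier methods with $\mu=1$.

## 2. Double regularizations and the proximal method

Let $D(x,y)=\sum_{i=1}^n d_i(x_i,y_i)$, where each $d_i$ is differentiable in its first argument on $(a_i,b_i)\times(a_i,b_i)$. We write $d_i'$ for this derivative and $\nabla_1$ for the gradient in the first argument. Our only further condition on $D$ is [12, Assumption 2.3]:

**Assumption 2.1.** For each $i$ and all $x_i,y_i\in(a_i,b_i)$,

$$(x_i-y_i)\,\frac{y_i-a_i}{x_i-a_i}\ \le\ d_i'(x_i,y_i)\ \le\ (x_i-y_i)\,\frac{b_i-y_i}{b_i-x_i},$$

where a fraction involving an infinite endpoint is read as $1$.

The algorithm is that of [12], with the stepsize index shifted by one.

**Proximal method using double regularization (PMDR):** Let $\tilde D$ be given by (2), with $\mu\ge1$.

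1. **Initialization:** Pick $\underline\alpha>0$ and $x^0\in\operatorname{int}B$.
2. **Iteration:** For $k=1,2,\dots$, pick $\alpha_k\ge\underline\alpha$ and find $x^k\in\operatorname{int}B$, $v^k\in T(x^k)$, and an error $e^k\in\mathbb{R}^n$ with

$$e^k=\alpha_kv^k+\nabla_1\tilde D(x^k,x^{k-1}). \tag{3}$$

In [12], $\tilde D(\cdot,y)$ is also strictly convex and essentially smooth, with a gradient only on $\operatorname{int}B$. Every sequence considered there is thus a PMDR sequence in our sense. As in [12], the convergence result concerns a given sequence satisfying (3), and makes no claim about solvability of the subproblems.

**Assumption 2.2.** $\sum_{k=1}^\infty\|e^k\|<\infty$.

This is the first half of the error criterion of [7] adopted in [12, Assumption 2.5]. We will not need the second half, convergence of $\sum_k\langle e^k,x^k\rangle$.

Assumption 2.1 is easiest to use when expressed through the deviation of $\nabla_1D$ from its Euclidean counterpart,

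$$r(x,y)\stackrel{\text{def}}{=}\nabla_1D(x,y)-(x-y).$$

The next inequality is a rearrangement of [12, Lemma 3.3], summed over the coordinates. In this form it has an immediate proof.

**Lemma 2.3.** *Under Assumption 2.1, for all $x,y\in\operatorname{int}B$ and $z\in B$,*

$$\langle r(x,y),z-x\rangle\le\|x-y\|^2. \tag{4}$$

**Proof:** Subtracting $x_i-y_i$ throughout Assumption 2.1 gives

$$-\frac{(x_i-y_i)^2}{x_i-a_i}\ \le\ r_i(x,y)\ \le\ \frac{(x_i-y_i)^2}{b_i-x_i},$$

where a fraction with infinite denominator is $0$. Multiply the right inequality by $z_i-x_i$ if $z_i\ge x_i$, and the left one otherwise. Since $a_i\le z_i\le b_i$, either way $(z_i-x_i)\,r_i(x,y)\le(x_i-y_i)^2$. Now sum over $i$. $\square$

We also need Carathéodory's theorem [10, Theorem 17.1]: *every point in the convex hull of a set $X\subseteq\mathbb{R}^n$ is a convex combination of at most $n+1$ points of $X$.*

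## 3. Convergence analysis

In this section, $\{x^k\}$ is a PMDR sequence and Assumptions 2.1 and 2.2 hold. Put $c\stackrel{\text{def}}{=}(\mu+1)/2\ge1$, and define the *slack* of step $k$ by

$$s_k(z)\stackrel{\text{def}}{=}c\|x^k-x^{k-1}\|^2-\langle r(x^k,x^{k-1}),z-x^k\rangle .$$

By this definition and Lemma 2.3,

$$s_k\text{ is affine},\qquad s_k\ge0\text{ on }B,\qquad s_k(x^k)=c\|x^k-x^{k-1}\|^2. \tag{5}$$

The proof rests on one identity. We will apply it at a solution, then at an average of iterates, and finally at an arbitrary point of $B$.

**Lemma 3.1.** *For all $k\ge1$ and $z\in\mathbb{R}^n$,*

$$\alpha_k\langle v^k,x^k-z\rangle+s_k(z)=c\|x^{k-1}-z\|^2-c\|x^k-z\|^2+\langle e^k,x^k-z\rangle. \tag{6}$$

**Proof:** Equation (3) reads $e^k=\alpha_kv^k+r(x^k,x^{k-1})+2c(x^k-x^{k-1})$. Take the inner product with $x^k-z$, and substitute

$$2\langle x^k-x^{k-1},x^k-z\rangle=\|x^k-x^{k-1}\|^2+\|x^k-z\|^2-\|x^{k-1}-z\|^2. \qquad\square$$

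**Lemma 3.2.** *If $z$ solves (1), then $\{\|x^k-z\|\}$ converges.*

**Proof:** Choose $w\in T(z)$ with $-w\in N_B(z)$. By monotonicity,

$$\langle v^k,x^k-z\rangle\ge\langle w,x^k-z\rangle\ge0, \tag{7}$$

so the left side of (6) is nonnegative. Writing $t_k=\|x^k-z\|$ and using $c\ge1$, we get $t_k^2\le t_{k-1}^2+\|e^k\|t_k$. Hence

$$t_k\le t_{k-1}+\|e^k\|. \tag{8}$$

Indeed, (8) is trivial if $t_k\le t_{k-1}$, and otherwise follows on dividing by $t_k$. The nonnegative sequence $t_k+\sum_{j>k}\|e^j\|$ is therefore nonincreasing, and so $\{t_k\}$ converges. $\square$

The next lemma is the central step.

**Lemma 3.3.** *If $\{x^k\}$ is bounded, then $\liminf_{k\to\infty}\|x^k-x^{k-1}\|=0$.*

**Proof:** Let $R$ be the diameter of the set of iterates. Given indices $l<m$, set

$$W=\{l+1,\dots,m\},\qquad A=\sum_{k\in W}\alpha_k,\qquad \bar x=\frac1A\sum_{k\in W}\alpha_kx^k .$$

Then $\bar x\in B$, and $\|x^k-\bar x\|\le R$ for every $k$. By monotonicity,

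$$\sum_{k\in W}\alpha_k\langle v^k,x^k-\bar x\rangle=\frac1{2A}\sum_{j,k\in W}\alpha_j\alpha_k\langle v^k-v^j,x^k-x^j\rangle\ge0. \tag{9}$$

Summing (6) over $k\in W$ with $z=\bar x$ therefore gives

$$\begin{aligned}\sum_{k\in W}s_k(\bar x)&\le c\|x^l-\bar x\|^2-c\|x^m-\bar x\|^2+R\sum_{k\in W}\|e^k\|\\&\le cR\Big(2\|x^l-x^m\|+\sum_{k>l}\|e^k\|\Big).\end{aligned} \tag{10}$$

By Carathéodory's theorem, $\bar x$ is also a convex combination $\sum_{j\in W}\lambda_jx^j$ with at most $n+1$ nonzero weights. Thus $\lambda_p\ge1/(n+1)$ for some $p\in W$. The three properties in (5) now yield

$$s_p(\bar x)=\sum_{j\in W}\lambda_js_p(x^j)\ \ge\ \lambda_ps_p(x^p)\ \ge\ \frac{c}{n+1}\|x^p-x^{p-1}\|^2 .$$

Every term on the left of (10) is nonnegative, so we have found an index $p>l$ with

$$\|x^p-x^{p-1}\|^2\le(n+1)R\Big(2\|x^l-x^m\|+\sum_{k>l}\|e^k\|\Big).$$

Finally, let $l<m$ run through consecutive indices of a convergent subsequence of $\{x^k\}$. Then $p\to\infty$ and the right side tends to $0$. $\square$

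**Lemma 3.4.** *If $x^k\to x^*$ and $x^{k-1}\to x^*$ as $k\to\infty$ in an infinite index set $\mathcal K$, then $x^*$ solves (1).*

**Proof:** Fix $z\in B$. The right side of (6) tends to $0$ over $\mathcal K$. Since $s_k(z)\ge0$ and $\alpha_k\ge\underline\alpha$,

$$\limsup_{k\in\mathcal K}\,\langle v^k,x^k-z\rangle\le0. \tag{11}$$

Monotonicity gives $\langle v^k,x^k-x^1\rangle\ge\langle v^1,x^k-x^1\rangle$, that is,

$$\langle v^k,x^1-z\rangle\le\langle v^k,x^k-z\rangle-\langle v^1,x^k-x^1\rangle .$$

By (11), the right side is bounded above over $\mathcal K$. As $x^1\in\operatorname{int}B$, we may choose $z\in B$ so that $x^1-z$ is a small positive or negative multiple of any coordinate vector. Hence $\{v^k\}_{k\in\mathcal K}$ is bounded, and has a cluster point $v^*$.

Taking limits in the monotonicity inequality gives $\langle v^*-w,x^*-u\rangle\ge0$ whenever $w\in T(u)$, so $v^*\in T(x^*)$ by maximality. Moreover $x^*\in B$, and (11) gives $\langle v^*,z-x^*\rangle\ge0$ for all $z\in B$. $\square$

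The main result follows.

**Proposition 3.5.** *Let $T$ be maximal monotone, let $\mu\ge1$, and let $\{x^k\}$ be a PMDR sequence for which Assumptions 2.1 and 2.2 hold. If (1) has a solution, then $\{x^k\}$ converges to a solution. Otherwise, $\{x^k\}$ is unbounded.*

**Proof:** Suppose $\{x^k\}$ is bounded. By Lemma 3.3 and compactness, $x^k$ and $x^{k-1}$ have a common limit $x^*$ over some infinite index set. By Lemma 3.4, $x^*$ solves (1). This proves the last assertion.

If (1) has a solution, then $\{x^k\}$ is bounded by Lemma 3.2, so such an $x^*$ exists. Lemma 3.2 with $z=x^*$ shows that $\|x^k-x^*\|$ converges. Its limit is $0$ because $x^*$ is a cluster point. $\square$

### 3.1. Comparison with earlier analyses

For $\mu>1$, Proposition 3.5 contains [12, Proposition 3.6]. For $\mu=1$, it contains [12, Proposition 3.10], because [12, Assumption 3.7] includes our Assumption 2.1. The remaining requirements of that assumption can all be dropped: that $B=\mathbb{R}^n_+$, that $d_i'$ be continuous, that the lower bound be strict for $x_i\ne y_i$, and that it improve by a constant factor near the boundary.

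The two proofs correspond as follows.

| Task | In [12] | Here |
|---|---|---|
| Kernel inequality | Lemmas 3.1–3.3 (four cases and a limit argument) | Lemma 2.3 |
| Distance to a solution | Lemmas 3.4, 3.5 and the cited Proposition 2.6 | Lemmas 3.1, 3.2 |
| Short steps when $\mu=1$ | Assumption 3.7, Lemma 3.8 (four cases), Lemma 3.9 (seven cases) | Lemma 3.3 |
| A cluster point solves (1) | Lemma 2.4 and the imported [13, Theorem 2.7] | Lemma 3.4 |

A reader who wants only convergence for $\mu>1$ can skip Lemma 3.3. In that case $c>1$, and (4) gives $s_k(z)\ge(c-1)\|x^k-x^{k-1}\|^2$ on $B$. At a solution $z$, the right side of (6) tends to $0$ by Lemma 3.2, so (7) forces $x^k-x^{k-1}\to0$.

Inequality (4) also explains why $\mu=1$ is the delicate case. It says that $r(x,y)$ is an $\varepsilon$-normal to $B$ at $x$, with $\varepsilon=\|x-y\|^2$. An exact PMDR step is consequently a step of Solodov and Svaiter's hybrid proximal extragradient method [14] for $T+N_B$, with relative tolerance $\sigma^2=2/(\mu+1)$. Their convergence theorem, which we have not used, requires $\sigma<1$ and so excludes $\mu=1$.

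Finally, the shape of $B$ and the separability of $D$ entered only through Lemma 2.3. Proposition 3.5 therefore holds, with the same proof, for any closed convex $B\subseteq\mathbb{R}^n$ with nonempty interior, if (4) is assumed in place of Assumption 2.1.

## 4. Multiplier methods with $\mu=1$

Let $B=\mathbb{R}^n_+$. The log-quadratic kernel of [2] has $d_i'(x_i,y_i)=(x_i-y_i)y_i/x_i$, which equals the lower bound in Assumption 2.1 and does not exceed the upper bound $x_i-y_i$. It thus satisfies our assumption, but fails the strict bound of [12, Assumption 3.7]. The experiments in [12] favored small $\mu$ for this kernel, and the authors settled on $\mu=1.05$ for lack of a proof at $\mu=1$. Proposition 3.5 supplies one, and gives the following result for the multipliers.

**Proposition 4.1.** *Let $F:\mathbb{R}^n\to\mathbb{R}^n$ be continuous and monotone, and suppose the complementarity problem*

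$$x\ge0,\qquad F(x)\ge0,\qquad\langle x,F(x)\rangle=0 \tag{12}$$

*has a solution. Let $y^0>0$ and $\alpha_k\ge\underline\alpha>0$, and suppose that for all $k\ge1$ and all $i$,*

$$y_i^k=F_i(x^k)=\frac{-\alpha_kx_i^k+\sqrt{(\alpha_kx_i^k)^2+4(y_i^{k-1})^2}}{2}.$$

*Then $y^k\to F(x^*)$ for some solution $x^*$ of (12).*

**Proof:** A continuous monotone map on $\mathbb{R}^n$ is maximal monotone, and hence so is $T=F^{-1}$. For this $T$, the solutions of (1) are exactly the points $F(x^*)$ with $x^*$ solving (12). The recursion gives $y^k>0$, $x^k\in T(y^k)$, and

$$0=\alpha_kx_i^k+\frac{(y_i^k)^2-(y_i^{k-1})^2}{y_i^k}=\alpha_kx_i^k+d_i'(y_i^k,y_i^{k-1})+(y_i^k-y_i^{k-1}).$$

So $\{y^k\}$ is a PMDR sequence with $\mu=1$ and $e^k\equiv0$, and Proposition 3.5 applies. $\square$

The neural method of [12] also has $\mu=1$, with $\nabla_1\tilde D(x,y)_i=y_i\log_2(2^{x_i/y_i}-1)$. For this kernel, Assumption 2.1 amounts to

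$$t-1/t\le\log_2(2^t-1)\le2t-2\qquad\text{for all }t>0,$$

which is verified in the first half of the proof of [12, Lemma 5.3]. The boundary analysis that makes up the second half of that proof is no longer needed.
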